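# Importance Sampling in Polynomial Time for Rare Events of β-Ensembles with Non-convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies rare events of β-ensembles on the real line, with no asymptotic regime and no convexity assumption. For every fixed $\beta>0$ we construct a sequential importance sampling algorithm that estimates the partition function with relative error $\varepsilon$ and samples the ensemble within total variation distance $\varepsilon$. The number of real arithmetic operations is polynomial in the size of the problem and in $1/\varepsilon$. The weight may be arbitrary on a finite set, or a Jacobi weight perturbed by a piecewise Lipschitz potential. Each order statistic may be confined to its own interval, and the bound on the cost does not depend on how rare this event is. In particular, the joint distribution function of all the eigenvalues of the β-Jacobi ensemble, and its gap probabilities, can be estimated with prescribed relative error in polynomial time. The degree of the polynomial is $O(1+\beta)$, with a large constant.

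**AMS Classification Subjects 2020:** 60B20, 65C05, 68W20

## 1. Introduction

The null distributions of many tests in multivariate analysis are governed by the roots of a MANOVA matrix, so small $p$-values are probabilities of rare events for these roots ([12]). The roots form a β-Jacobi ensemble, with $\beta=1$ for real data and $\beta=2$ for complex data.

For general $\beta>0$ the same law describes a gas of charges with logarithmic repulsion at inverse temperature $\beta$. Its rare events are of quite different kinds. A single charge may leave the bulk, a wall may compress the whole gas, or a prescribed set may be empty. In the last two cases the conditioned gas is a β-ensemble with a non-classical weight, and the tridiagonal model of Killip and Nenciu ([13]) does not sample it.

Much is known about the asymptotic size of such probabilities; see [22] for lower tails and [23, 24] for the limiting processes. For given finite parameters one turns to simulation. Jiang, Leder and Xu ([11]) estimated the upper tail of the largest β-Laguerre eigenvalue by sampling an ensemble with one particle fewer and inserting the last particle by hand. Ma and Wang ([18, 19]) developed this method for the β-Jacobi ensemble. In an ultra-high dimensional regime, [19] shows that the relative variance tends to zero and that the sampling law approaches the conditional law in total variation. These constructions use the fact that the event leaves the other particles nearly undisturbed.

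Our aim is to obtain both guarantees, small relative error and small total variation distance, for events that may displace every particle and for general weights. Polynomial-time methods were known in the following cases.

- For $\beta=1,2,4$ there are determinantal and Pfaffian formulas.
- For a convex potential the ordered particles have a log-concave law (see [2]), to which general algorithms such as [17] apply.
- For $\beta\le2$ and any weight on a finite set, the walk that removes and reinserts one particle mixes rapidly, by Anari, Liu, Oveis Gharan and Vinzant ([1, Theorem 1.1 and Corollary 1.8]).

The last result is the closest to ours. It holds for powers of general minors, and in that generality the problem becomes NP-hard for a large fixed exponent ([21]). For polynomial potentials, Gautier, Bardenet and Valko ([5]) proposed Gibbs samplers and studied their convergence experimentally. To our knowledge, no polynomial-time algorithm was known for non-convex weights and general $\beta>2$, even without conditioning.

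We now fix the model. Write $\Delta(x)=\prod_{i<j}|x_i-x_j|$. Given intervals $I_1,\dots,I_n$, we call
$$B=\{x_1<\dots<x_n:\ x_i\in I_i\text{ for all }i\}$$
a *box*. For a measure $\mu$ on $\mathbb R$, put
$$Z=\int_B\Delta(x)^\beta\prod_{i=1}^n\mu(dx_i),\qquad \pi(dx)=\frac1Z\,\mathbf 1_B(x)\,\Delta(x)^\beta\prod_{i=1}^n\mu(dx_i).\tag{1.1}$$
Thus $\pi$ is the ordered β-ensemble with weight $\mu$, conditioned on $B$. The β-Jacobi ensemble $\mathcal J_n(p_1,p_2)$, with $p_1,p_2\ge n$ and $p=p_1+p_2$, corresponds to
$$\mu(dx)=x^{r_1-1}(1-x)^{r_2-1}\mathbf 1_{(0,1)}(x)\,dx,\qquad r_i=\frac{\beta(p_i-n+1)}2 .$$
Its order statistics are denoted by $\lambda_{(1)}<\dots<\lambda_{(n)}$.

In this paper we estimate $Z$ and approximately sample $\pi$ in polynomial time, for every fixed $\beta>0$, every box, and the weights specified in Section 2. From [11, 19] we keep the idea of starting with the ensemble that has one particle fewer. Here a sample of that ensemble serves only as a guide, and all the particles are drawn afresh.

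## 2. Rare-Event Probability Estimation

### 2.1. Basic notions of efficiency

An unbiased estimator $F$ of $Z$ is strongly efficient along a sequence of problems if $\mathbb E[F^2]/Z^2$ stays bounded. Relative accuracy $\varepsilon$ then requires $O(\varepsilon^{-2})$ replications, however small $Z$ is. Since the dimension grows, we count the work inside the replications as well. We ask directly for an estimator $F^*$ and a random configuration $\widehat X$ such that
$$\mathbb E\left[\left(\frac{F^*}{Z}-1\right)^2\right]\le\varepsilon^2,\qquad \sup_{A}\left|\mathbb P(\widehat X\in A)-\pi(A)\right|\le\varepsilon,\tag{2.1}$$
where $A$ ranges over the Borel sets, and we bound the total number of operations.

An *operation* is an arithmetic operation or comparison on real numbers, the generation of a uniform random variable, or an evaluation of $\exp$, $\log$, the Gamma function or the potential. Throughout, $0<\varepsilon<1/2$. The letter $C$ denotes absolute constants and $C_\beta$ denotes constants depending only on $\beta$.

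### 2.2. Importance sampling estimators for general weights

The first theorem makes no assumption on the positions of the sites or the sizes of their weights.

**Theorem 1.** *Let $\beta>0$ and $\mu=\sum_{z\in S}w(z)\delta_z$, where $S\subset\mathbb R$ has $m\ge2$ points and $w>0$. Let $B$ be a box with $Z>0$. In at most*
$$(m/\varepsilon)^{C(1+\beta)}$$
*operations one can generate*

1. *an estimator $F\ge0$ with $\mathbb E F=Z$ and $\mathbb E|F-Z|\le\varepsilon Z$;*
2. *an estimator $F^*$ and a configuration $\widehat X\in B$ satisfying (2.1).*

For continuous weights we use the following assumption, in which $K\ge2$ is an integer.

$\mathbf H_K$: The measure $\mu$ has density $u(x)=x^{r_1-1}(1-x)^{r_2-1}e^{-V(x)}$ on $(0,1)$, with $r_1,r_2\in[1/K,K]$. A partition of $(0,1)$ into at most $K$ intervals is given, on each of which $V$ is either $K$-Lipschitz or identically $+\infty$.

**Theorem 2.** *Let $\beta>0$, assume $\mathbf H_K$, and let $B$ be a box with $Z>0$. An estimator $F^*$ and a configuration $\widehat X\in B$ satisfying (2.1) can be generated in at most $C_\beta(nK/\varepsilon)^{C(1+\beta)}$ operations.*

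The integer $K$ may grow with $n$. Nothing is assumed about the equilibrium measure, so multi-cut and critical potentials are included. We record two consequences.

**Corollary 3.** *Let $\lambda$ follow $\mathcal J_n(p_1,p_2)$, with any $\beta>0$ and $p_1,p_2\ge n$. Let $\mathcal G$ be a union of at most $K$ intervals, and suppose that*
$$\mathcal E=\{\lambda_{(i)}\in I_i\setminus\mathcal G\ \text{ for all }1\le i\le n\}$$
*has positive probability. In at most $C_\beta(Kp/\varepsilon)^{C(1+\beta)}$ operations one can estimate $\mathbb P(\mathcal E)$ with relative mean square error at most $\varepsilon^2$, and sample $\mathbb P(\,\cdot\mid\mathcal E)$ within total variation distance $\varepsilon$.*

**Corollary 4.** *Let $\beta>0$ and let $Q$ be a polynomial of positive even degree with positive leading coefficient. Take $\mu(dx)=e^{-nQ(x)}dx$ on $\mathbb R$ and $I_1=\dots=I_n=\mathbb R$. Then (2.1) can be achieved in at most $C_{\beta,Q}(n/\varepsilon)^{C(1+\beta)}$ operations.*

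**Remark 5.** Corollary 3 covers both tails of every order statistic, their joint distribution function, and gap probabilities. Prescribing the numbers of eigenvalues in $d$ intervals gives a disjoint union of at most $(n+1)^{2d}$ boxes, so these probabilities can be estimated in polynomial time for fixed $d$. Theorem 2 also gives the Laplace transforms of piecewise Lipschitz linear statistics. We make no claim about the tail probabilities of general linear statistics.

**Remark 6.** Taking $\varepsilon=1/n$ gives $\mathbb E[(F^*)^2]/Z^2\to1$ and convergence in total variation. These are the counterparts of the third assertion of [19, Theorem 1], with no relation imposed between $n,p_1,p_2$ and the thresholds. There are two differences. The estimator $F^*$ may have a relative bias of up to $\varepsilon$. Moreover, the constant $C$ given by our proof is very large. The results concern computational complexity, and in its own regime the estimator of [19] is far cheaper.

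Section 3 describes the algorithms and Section 4 states the lemmas. The theorems and corollaries are proved in Section 5, and the lemmas in Section 6.

## 3. The algorithms

We work in the setting of Theorem 1. Weighted populations of partial configurations are merged along a tree, as in divide-and-conquer sequential Monte Carlo ([16]), and are resampled inside classes, as in the weighted ensemble method ([10]). Describing a cluster of charges by a few numbers is the idea behind multipole methods ([7]). Our task is to choose polynomially many classes in such a way that the members of a class are interchangeable up to a polynomial factor.

**Configurations.** We identify a finite set with its counting measure. For $A\subset S$ put
$$W(A)=\Delta(A)^\beta\prod_{x\in A}w(x).$$
Let $a_i=\min(I_i\cap S)$ and $b_i=\min_{j\ge i}\max(I_j\cap S)$. Replacing $I_i$ by $[a_i,b_i]$ does not change $Z$ or $\pi$, and $b_1\le\dots\le b_n$. For $0\le k\le n$ define
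$$\mathcal X_k=\big\{\{x_1<\dots<x_k\}\subset S:\ a_i\le x_i\le b_i\text{ for }i\le k\big\},\qquad Z_k=\sum_{X\in\mathcal X_k}W(X),$$
and let $\pi_k=W/Z_k$ on $\mathcal X_k$. Then $Z_n=Z$ and $\pi_n=\pi$. Each $\mathcal X_k$ is nonempty, and choosing every point as far left as possible gives an element $X_k^0$ of it.

The parameters of the algorithm are
$$\delta=\frac{\varepsilon}{14n},\qquad L=2m+1,\qquad \Lambda=\log\frac L{\delta^2},\qquad \ell=\lceil2\log L\rceil,$$
$$\theta^2=1+\frac1\beta,\qquad \rho^2=40\,\theta^2\Lambda,\qquad H=e^{8\beta\rho^2},\qquad M=\left\lceil\frac{Hm^2}{\delta^2}\right\rceil.\tag{3.1}$$
Note that $1\le\log L\le\Lambda$ and $\ell\le3\Lambda$.

**Clusters.** Split $S$ into two parts at a largest gap between consecutive sites, and repeat in each part until only singletons remain. The sets that occur, including $S$, are called *clusters*. Exactly $m-1$ of them have two or more sites.

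Let $U$ be such a cluster, with largest gap $g$. Put $e_-=\min U-g/2$, $e_+=\max U+g/2$ and
$$\zeta(x)=\frac{x-e_-}{e_+-x},\qquad \zeta(\infty)=-1,\qquad s(x)=|\zeta(x)|.$$
For signed measures $\alpha,\nu$ on $S\cup\{\infty\}$ and $\tau>0$, define
$$\varphi_\alpha(\tau)=\sum_x\alpha(x)e^{-\tau s(x)},\qquad \psi_\alpha(\tau)=\sum_{x\in U}\alpha(x)\,\tau s(x)e^{-\tau s(x)},$$
$$[\alpha,\nu]=\sum_{x,y}\alpha(x)\nu(y)\log\big(s(x)+s(y)\big).$$
These objects depend on $U$, and $\psi_\alpha$ sees only the restriction of $\alpha$ to $U$. We write $\|\cdot\|$ for the norm of $L^2((0,\infty),d\tau/\tau)$. No integration is needed to compute $\|\psi_\alpha\|$, because
$$\|\psi_\alpha\|^2=\sum_{x,y\in U}\alpha(x)\alpha(y)\frac{s(x)s(y)}{(s(x)+s(y))^2}.$$

**Pieces and classes.** Fix $1\le k\le n$ and a *guide* $Y\in\mathcal X_{k-1}$, and put $\overline Y=Y\cup\{\infty\}$.

A *piece* over a cluster $U$ is a pair $(j,A)$ with $j\ge0$ an integer and $A=\{x_1<\dots<x_l\}\subset U$, such that $j+l\le k$ and $a_{j+i}\le x_i\le b_{j+i}$ for all $i\le l$. The set $A$ may be empty. Every $X\in\mathcal X_k$ determines the piece
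$$X|_U=\big(\#\{x\in X:x<\min U\},\ X\cap U\big).$$

When $|U|\ge2$, the *importance* of the piece $P=(j,A)$ is
$$\widetilde W(P)=W(A)\prod_{x\in A}(e_+-x)^{\beta(k-|A|)}\exp\left\{\beta[A,\overline Y]-\frac\beta2[A,A]\right\}.\tag{3.2}$$
The factors after $W(A)$ use the guide to predict the interaction of $A$ with the particles outside $U$.

The piece is *regular* if $\|\psi_{A-Y}\|\le\rho$. In that case its *type* is
$$\Big(j,\ |A|,\ \big(\lfloor\theta^{-1}\varphi_{A-(Y\cap U)}(e^i)\rfloor\big)_{-\ell\le i\le\ell}\Big).\tag{3.3}$$
The regular pieces of a given type form one *class*. All the irregular pieces form one further class.

A *population* over $U$ is a nonnegative function $\omega_U$ on the pieces over $U$, stored as the list of its nonzero values.

---

**Algorithm 1. One stage with a given guide**

*Input:* $k$ and $Y\in\mathcal X_{k-1}$. *Output:* a number $F_k$ and a configuration in $\mathcal X_k$.

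1. For every singleton $U$, set $\omega_U=1$ on all pieces over $U$.
2. Visit the other clusters, each after its two parts. If $U$ has left part $U'$ and right part $U''$, do the following.
   - *Merge.* Set $\omega_U(j,A)=\omega_{U'}(j,A\cap U')\,\omega_{U''}(j+|A\cap U'|,A\cap U'')$.
   - *Resample.* For each class $\mathcal C$ with $G_{\mathcal C}:=\sum_{P\in\mathcal C}\omega_U(P)\widetilde W(P)>0$, draw $M$ independent pieces from $\mathcal C$ with probabilities $\omega_U(P)\widetilde W(P)/G_{\mathcal C}$. If $P\in\mathcal C$ is drawn $N_P$ times, replace $\omega_U(P)$ by $N_PG_{\mathcal C}/(M\widetilde W(P))$.
3. Return $F_k=\sum_{X\in\mathcal X_k}\omega_S(0,X)W(X)$ and a configuration drawn with probabilities $\omega_S(0,X)W(X)/F_k$. If $F_k=0$, return $X_k^0$ as the configuration.

---

**Algorithm 2. The estimator and the sampler**

1. Set $Y_0=\varnothing$.
2. For $k=1,\dots,n$, run Algorithm 1 with guide $Y_{k-1}$ and call its output $(F_k,Y_k)$.
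3. Return $F=F_n$ and $\widehat X=Y_n$.

---

All draws use fresh randomness.

## 4. Technical lemmas

We start with the discrete Prékopa–Leindler inequality of Klartag and Lehec ([14]), in the multidimensional form given in [8, Theorem 1.2].

**Lemma 1.** *Suppose that $f_1,f_2,f_3,f_4:\mathbb Z^m\to[0,\infty)$ satisfy*
$$f_1(x)f_2(y)\le f_3\left(\left\lceil\tfrac{x+y}2\right\rceil\right)f_4\left(\left\lfloor\tfrac{x+y}2\right\rfloor\right)\qquad\text{for all }x,y\in\mathbb Z^m,$$
*with rounding in each coordinate. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

Baslingker, Krishnapur and Madiman ([2]) applied this inequality to the positions of the particles, for log-concave weights. We apply it to counting functions, and then the weights cancel. Rounding the average of two counting functions amounts to superposing two configurations and keeping every second point, an operation familiar from [4].

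For $X\in\mathcal X_k$ and $Y\in\mathcal X_{k-1}$, list the points of $X+Y$ with multiplicity as $t_1\le\dots\le t_{2k-1}$. Put
$$X^{\rm o}=\{t_1,t_3,\dots,t_{2k-1}\},\qquad X^{\rm e}=\{t_2,t_4,\dots,t_{2k-2}\},\qquad c(X,Y)=\log\frac{\Delta(X^{\rm o})\Delta(X^{\rm e})}{\Delta(X)\Delta(Y)}.$$
The next bound has the form of Maurey's property $(\tau)$ ([20]).

**Lemma 2.** *Let $X\sim\pi_k$ and $Y\sim\pi_{k-1}$ be independent. For all real functions $h_1$ on $\mathcal X_k$ and $h_2$ on $\mathcal X_{k-1}$,*
$$\log\mathbb E\,e^{h_1(X)+h_2(Y)}\le\max_{X'\in\mathcal X_k,\ Y'\in\mathcal X_{k-1}}\big\{h_1(X')+h_2(Y')-\beta c(X',Y')\big\}.$$

In Lemmas 3, 4 and 6, $U$ is a cluster with at least two sites. A signed measure is *neutral* if its total mass is zero.

**Lemma 3.**

(i) *On $S\cup\{\infty\}$ we have $L^{-1}\le s\le L$, and $\zeta$ is positive exactly on $U$.*

(ii) *If $\alpha$ and $\nu$ are neutral, then $[\alpha,\nu]=-\int_0^\infty\varphi_\alpha\varphi_\nu\,d\tau/\tau$.*

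(iii) *If $\alpha$ is neutral and $\sum_x|\alpha(x)|\le L$, then the region $\tau\notin[L^{-2},L^2]$ contributes at most $1$ to each of $\|\varphi_\alpha\|^2$ and $\|\psi_\alpha\|^2$.*

**Lemma 4.** *Let $X\in\mathcal X_k$ and $Y\in\mathcal X_{k-1}$, and let $\tilde\sigma$ be the image of $X-\overline Y$ under $\zeta$. Then*
$$c(X,Y)=\iint_{v<v'}\left\lfloor\frac{\tilde\sigma((v,v'])^2}4\right\rfloor\frac{dv\,dv'}{(v'-v)^2}.$$

We say that $X\in\mathcal X_k$ is *good for $Y$* if
$$\|\varphi_{X-\overline Y}\|^2+\|\psi_{X-\overline Y}\|^2\le\rho^2\qquad\text{for every cluster with at least two sites.}\tag{4.1}$$
The following lemma shows that the ensemble with one particle fewer is an adequate guide, whatever the weights and the box.

**Lemma 5.** *If $X\sim\pi_k$ and $Y\sim\pi_{k-1}$ are independent, then $X$ is good for $Y$ with probability at least $1-\delta^2$.*

The classes were designed to have the next two properties.

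**Lemma 6.** *Fix any guide $Y\in\mathcal X_{k-1}$.*

(i) *There are at most $e^{25\Lambda}+1$ classes over $U$.*

(ii) *Let $X$ be good for $Y$, and let $P=X|_U=(j,A)$. Then $P$ is regular. For every piece $P'=(j,A')$ of the same type, the set $X'=(X\setminus U)\cup A'$ belongs to $\mathcal X_k$, and*
$$\frac{W(X)}{\widetilde W(P)}\le H\,\frac{W(X')}{\widetilde W(P')}.$$

The last lemma reduces continuous weights to discrete ones. Under $\mathbf H_K$, call *breakpoints* the multiples of $1/(2K)$, the endpoints of the partition, and the endpoints of the $I_i$, as far as they lie in $[0,1]$. The open intervals between consecutive breakpoints are called *basic*. They may be arbitrarily short.

**Lemma 7.** *Assume $\mathbf H_K$ and let $0<\eta<1/2$. With at most $C_\beta(nK/\eta)^C$ operations one can construct at most $C_\beta(nK/\eta)^C$ disjoint intervals, called cells, each inside a basic interval on which $u>0$, with the following property.*

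*On a cell let $q(x)$ be its midpoint and $\tilde u(x)=u(q(x))$. Off the cells let $q(x)=x$ and $\tilde u(x)=0$. Then, for every basic interval $J$ and every real polynomial $R$ of degree less than $n$,*
$$\int_J\Big|\,u(x)|R(x)|^\beta-\tilde u(x)|R(q(x))|^\beta\Big|\,dx\le\eta\int_Ju(x)|R(x)|^\beta\,dx.\tag{4.2}$$

## 5. Proof of Theorems 1 and 2

### 5.1. The error of one stage

Fix $k$ and $Y\in\mathcal X_{k-1}$. All expectations in this subsection are over the draws in Algorithm 1.

At any moment, call a cluster *active* if its population has been created and has not yet been used in a merge. The active clusters partition $S$. For $\chi:\mathcal X_k\to[0,1]$, let $\Pi_t(\chi)$ be the value of
$$\sum_{X\in\mathcal X_k}\pi_k(X)\chi(X)\prod_{U\text{ active}}\omega_U(X|_U)\tag{5.1}$$
after $t$ clusters have been resampled. Then
$$\Pi_0(\chi)=\pi_k(\chi),\qquad \Pi_{m-1}(1)=F_k/Z_k.$$

A merge does not change (5.1), and resampling preserves the conditional mean of each $\omega_U(P)$. Hence $\Pi_t(\chi)$ is a nonnegative martingale. In particular,
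$$\mathbb EF_k=Z_k\qquad\text{for every guide }Y.\tag{5.2}$$

Suppose first that $\chi$ vanishes on the configurations that are not good for $Y$. Let $U$ be the $t$-th cluster to be resampled, and condition on the history $\mathcal F$ up to the moment just before this happens. For a piece $P$ over $U$, put
$$v_\chi(P)=\frac1{\widetilde W(P)}\sum_{X:\,X|_U=P}\pi_k(X)\chi(X)\prod_{U'\ne U\text{ active}}\omega_{U'}(X|_{U'}).$$
If $P_{\mathcal C,1},\dots,P_{\mathcal C,M}$ are the draws from the class $\mathcal C$, then
$$\Pi_t(\chi)=\sum_{\mathcal C}\frac{G_{\mathcal C}}M\sum_{i=1}^Mv_\chi(P_{\mathcal C,i}).$$

By Lemma 6(ii), $v_\chi$ vanishes on the irregular class. Let $P$ and $P'$ have the same type. The map $X\mapsto X'$ of that lemma is injective. Since it preserves the number of points in $U$, it preserves $X|_{U'}$ for every other active cluster $U'$. Therefore
$$v_\chi(P)\le H\,v_1(P').$$

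Write $\mathbb E_{\mathcal C}$ for the mean over one draw from $\mathcal C$. Averaging over $P'$ and using $v_\chi\le v_1$, we get $\mathbb E_{\mathcal C}[v_\chi^2]\le H(\mathbb E_{\mathcal C}v_1)^2$. The draws are independent, so
$$\operatorname{Var}\big(\Pi_t(\chi)\mid\mathcal F\big)\le\frac HM\sum_{\mathcal C}\big(G_{\mathcal C}\,\mathbb E_{\mathcal C}v_1\big)^2\le\frac HM\,\Pi_{t-1}(1)^2.$$
Take square roots and then expectations. Since $\mathbb E\,\Pi_{t-1}(1)=1$, this gives
$$\mathbb E|\Pi_t(\chi)-\Pi_{t-1}(\chi)|\le\sqrt{H/M}\le\delta/m.$$
Summing over $t$, we obtain $\mathbb E|\Pi_{m-1}(\chi)-\pi_k(\chi)|\le\delta$.

Call the guide $Y$ *reliable* if the configurations that are not good for $Y$ have $\pi_k$-probability at most $\delta$. Let $Y$ be reliable, and split an arbitrary $\chi$ into its parts on the good configurations and on the rest. By the martingale property the second part contributes at most $2\delta$ to the mean absolute error. Hence
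$$\mathbb E|\Pi_{m-1}(\chi)-\pi_k(\chi)|\le3\delta\qquad\text{for all }\chi:\mathcal X_k\to[0,1].\tag{5.3}$$

Given the final population, the mean of $\chi$ at the returned configuration is $\Pi_{m-1}(\chi)/\Pi_{m-1}(1)$, or $\chi(X_k^0)$ if the denominator is zero. In both cases it differs from $\Pi_{m-1}(\chi)$ by at most $|1-\Pi_{m-1}(1)|$. Applying (5.3) to $\chi$ and to $1$, we conclude that, for a reliable guide,
$$\text{the law of the returned configuration is within total variation distance }6\delta\text{ of }\pi_k.\tag{5.4}$$

### 5.2. Proof of Theorem 1

By Lemma 5 and Markov's inequality, the unreliable guides for stage $k$ have $\pi_{k-1}$-probability at most $\delta$. Since $\pi_0$ is a point mass, $Y_0$ is reliable. If $k<n$ and $Y_{k-1}$ is reliable, (5.4) shows that $Y_k$ is unreliable with conditional probability at most $7\delta$. Thus $Y_{n-1}$ is unreliable with probability at most $7(n-1)\delta$.

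By (5.2), $\mathbb EF=Z$, and $\mathbb E\big[|F/Z-1|\,\big|\,Y_{n-1}\big]\le2$ for every guide. Together with (5.3), this yields
$$\mathbb E|F/Z-1|\le3\delta+14(n-1)\delta\le\varepsilon.$$
By (5.4), the law of $\widehat X$ is within distance $6\delta+7(n-1)\delta\le\varepsilon$ of $\pi$.

To obtain $F^*$, run Algorithm 2 five times independently with accuracy $\varepsilon'=\varepsilon/4$ and take the median. If the median has relative error greater than $t$, then so do at least three of the runs. This has probability at most $10(\varepsilon'/t)^3$, so
$$\mathbb E\big[(F^*/Z-1)^2\big]\le\int_0^\infty2t\min\{1,10(\varepsilon'/t)^3\}\,dt=3\cdot10^{2/3}(\varepsilon')^2\le\varepsilon^2.$$

It remains to count operations. By Lemma 6(i), a resampled population has at most $M(e^{25\Lambda}+1)$ entries. The same bound holds for singletons, which have at most $2m+1$ pieces. A merge inspects at most the square of this number of pairs. The class and importance of a piece are computed in a number of operations polynomial in $m$, and the classes are formed by sorting. There are $n(m-1)$ merges in a run. Finally, $n\le m$, and (3.1) gives
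$$e^\Lambda\le Cm^3/\varepsilon^2,\qquad H=e^{320(1+\beta)\Lambda}.$$
The total is therefore at most $(m/\varepsilon)^{C(1+\beta)}$. ∎

### 5.3. Proof of Theorem 2

Apply Lemma 7 with $\eta=\varepsilon/(8n)$. Let $B^{\rm sym}$ be the set of $x\in(0,1)^n$ whose increasing rearrangement lies in $B$. Up to a null set, membership in $B^{\rm sym}$ depends only on the basic intervals that contain the coordinates. For $0\le j\le n$ put
$$f_j(x)=\mathbf 1_{B^{\rm sym}}(x)\,\Delta\big(q(x_1),\dots,q(x_j),x_{j+1},\dots,x_n\big)^\beta\prod_{i\le j}\tilde u(x_i)\prod_{i>j}u(x_i).$$

In each variable separately, $\Delta$ is the absolute value of a polynomial of degree less than $n$. Applying (4.2) in the variable $x_j$ on each basic interval gives $\|f_j-f_{j-1}\|_{L^1}\le\eta\|f_{j-1}\|_{L^1}$. Consequently,
$$\|f_n-f_0\|_{L^1}\le\big((1+\eta)^n-1\big)\|f_0\|_{L^1}\le\frac\varepsilon4\|f_0\|_{L^1}.\tag{5.5}$$

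Consider the discrete ensemble with the same box whose sites are the midpoints $z$ of the cells, with $w(z)$ equal to $u(z)$ times the length of the cell. Let $Z'$ be its partition function. Then $\|f_0\|_{L^1}=n!\,Z$ and $\|f_n\|_{L^1}=n!\,Z'$, so $|Z'/Z-1|\le\varepsilon/4$.

Drawing from the discrete ensemble and replacing each site by a uniform point of its cell produces the ordered version of the density $f_n/\|f_n\|_{L^1}$. By (5.5), this law is within total variation distance $\varepsilon/4$ of $\pi$.

Now apply Theorem 1 with accuracy $\varepsilon/2$. The total variation error is at most $3\varepsilon/4$, and the relative $L^2$ error is at most $(1+\varepsilon/4)\varepsilon/2+\varepsilon/4\le\varepsilon$. The bound on the number of cells gives the stated cost. ∎

### 5.4. Proof of Corollaries 3 and 4

For Corollary 3, take $V=+\infty$ on $\mathcal G$ and $V=0$ elsewhere. Since $\beta/2\le r_i\le\beta p/2$, the assumption $\mathbf H_{K'}$ holds with some $K'\le C_\beta Kp$. The probability of $\mathcal E$ is $n!\,Z$ times the normalizing constant of the β-Jacobi density. That constant is an explicit product of Gamma functions by Selberg's formula, so Theorem 2 applies.

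For Corollary 4, let $R$ have degree less than $n$ and satisfy $\max_{[-1,1]}|R|=1$. Put $Q_0=\max_{[-1,1]}Q$. Chebyshev's bound ([3, Chapter 5]) gives $|R(x)|\le(2|x|)^n$ for $|x|\ge1$. By (6.5) below,
$$\int_{-1}^1|R|^\beta e^{-nQ}\,dx\ge2^{-\beta}(2n^2)^{-1}e^{-nQ_0}.$$
Choose $T_0\ge1$ so that $Q(x)\ge Q_0+\beta\log(2|x|)+|x|+\beta+4$ for $|x|\ge T_0$. Then, for $T\ge T_0$,
$$\int_{|x|>T}|R|^\beta e^{-nQ}\,dx\le e^{-T}\int_{-1}^1|R|^\beta e^{-nQ}\,dx.$$

Conditioning on all but one of the unordered particles, we see that some particle leaves $[-T,T]$ with probability at most $ne^{-T}$. Take $T=T_0+\log(4n/\varepsilon)$, restrict to $[-T,T]$, and rescale this interval to $[0,1]$. The resulting weight satisfies $\mathbf H_K$ with $r_1=r_2=1$ and
$$K\le C_{\beta,Q}\,nT^{\deg Q}\le C'_{\beta,Q}\,n^2/\varepsilon.$$
Theorem 2 with accuracy $\varepsilon/2$ completes the proof. ∎

## 6. Proof of the technical lemmas

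**Proof of Lemma 2.** Let $X=\{x_1<\dots<x_k\}\in\mathcal X_k$ and $Y=\{y_1<\dots<y_{k-1}\}\in\mathcal X_{k-1}$. No value occurs more than twice among the $t_i$, so $t_i<t_{i+2}$. For $i<k$,
$$a_i\le\min(x_i,y_i)\le t_{2i-1}\le t_{2i}\le\max(x_i,y_i)\le b_i.$$
Also $a_k\le x_k\le t_{2k-1}\le b_k$, because the $b_i$ are nondecreasing. Thus $X^{\rm o}\in\mathcal X_k$ and $X^{\rm e}\in\mathcal X_{k-1}$. Since $X+Y=X^{\rm o}+X^{\rm e}$,
$$W(X)W(Y)=e^{-\beta c(X,Y)}\,W(X^{\rm o})W(X^{\rm e}).$$

Encode $A\subset S$ by the vector $N_A=(\#\{x\in A:x\le z\})_{z\in S}\in\mathbb Z^m$. Then
$$N_{X^{\rm o}}=\lceil(N_X+N_Y)/2\rceil,\qquad N_{X^{\rm e}}=\lfloor(N_X+N_Y)/2\rfloor.$$
Let $h_*$ be the maximum in the statement. For $X\in\mathcal X_k$ and $Y\in\mathcal X_{k-1}$ set
$$f_1(N_X)=W(X)e^{h_1(X)},\quad f_2(N_Y)=W(Y)e^{h_2(Y)},\quad f_3(N_X)=e^{h_*}W(X),\quad f_4(N_Y)=W(Y),$$
and let the four functions vanish elsewhere. They satisfy the hypothesis of Lemma 1. Dividing its conclusion by $Z_kZ_{k-1}$ proves the claim. ∎

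**Proof of Lemma 3.** (i) A gap bordering $U$ was a largest gap of a cluster containing $U$, so its length is at least $g$. Hence the sites in $(e_-,e_+)$ are exactly those of $U$, and every site is at distance at least $g/2$ from both $e_-$ and $e_+$. Moreover $e_+-e_-\le mg$. The triangle inequality shows that both $s(x)$ and $1/s(x)$ are at most $1+2m=L$.

(ii) Insert $a=s(x)+s(y)$ in Frullani's formula $\log a=\int_0^\infty(e^{-\tau}-e^{-\tau a})\,d\tau/\tau$, and sum against $\alpha(x)\nu(y)$.

(iii) For $y>0$ we have $\max(1-e^{-y},ye^{-y})\le y$ and $\max(e^{-y},ye^{-y})\le1/y$. By neutrality and (i), both $|\varphi_\alpha(\tau)|$ and $|\psi_\alpha(\tau)|$ are at most $L^2\min(\tau,1/\tau)$. Each of the two tails therefore contributes at most $1/2$. ∎

**Proof of Lemma 4.** We have
$$\zeta(x)-\zeta(y)=\frac{(e_+-e_-)(x-y)}{(e_+-x)(e_+-y)},\qquad \zeta(x)-\zeta(\infty)=\frac{e_+-e_-}{e_+-x}.\tag{6.1}$$
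For $A\subset S$ put $\tilde A=\zeta(A)$ if $|A|=k$, and $\tilde A=\zeta(A\cup\{\infty\})$ if $|A|=k-1$. In both cases (6.1) gives
$$\Delta(\tilde A)=\Delta(A)\,(e_+-e_-)^{k(k-1)/2}\prod_{x\in A}|e_+-x|^{-(k-1)}.$$
So $c(X,Y)$ is unchanged when the four sets in its definition are replaced by the $k$-point sets $\tilde X,\tilde Y,\tilde X^{\rm o},\tilde X^{\rm e}$.

The sequence $t_1,\dots,t_{2k-1},\infty$ alternates cyclically between $X^{\rm o}$ and $X^{\rm e}\cup\{\infty\}$, and $\zeta$ preserves the cyclic order of $\mathbb R\cup\{\infty\}$. Suppose that an interval contains $i$ points of $\tilde X$ and $j$ points of $\tilde Y$. It then contains $\lceil(i+j)/2\rceil$ points of one of the sets $\tilde X^{\rm o},\tilde X^{\rm e}$, and $\lfloor(i+j)/2\rfloor$ points of the other.

For $x<y$, as $T\to\infty$,
$$\int_{-T}^x\int_y^T\frac{dv'\,dv}{(v'-v)^2}=-\log(y-x)+\log\frac T2+o(1).$$
Summing over the pairs of a $k$-point set $\tilde A$ gives
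$$\iint_{-T<v<v'<T}\binom{\tilde A((v,v'])}2\frac{dv\,dv'}{(v'-v)^2}=-\log\Delta(\tilde A)+\binom k2\log\frac T2+o(1).$$
Combine these four identities using
$$\binom i2+\binom j2-\binom{\lceil(i+j)/2\rceil}2-\binom{\lfloor(i+j)/2\rfloor}2=\left\lfloor\frac{(i-j)^2}4\right\rfloor,$$
and let $T\to\infty$ by monotone convergence. ∎

**Proof of Lemma 5.** Fix a cluster $U$ with at least two sites. The measure $\sigma=X-\overline Y$ is neutral and has total variation at most $2k\le L$. Let $\tilde\sigma$ be its image under $\zeta$. For $t>0$ define
$$\xi_1(t)=\sum_x\sigma(x)\Big(1-\frac{s(x)}t\Big)_+=\frac1{t^2}\int_{-t}^0\int_0^t\tilde\sigma((v,v'])\,dv'\,dv,$$
$$\xi_2(t)=\sum_{x\in U}\sigma(x)\frac{s(x)}t\mathbf 1_{\{s(x)\le t\}}=\frac1t\int_0^t\tilde\sigma((v,t])\,dv.$$
We regard $\Xi=(\xi_1,\xi_2)$ as a vector in $\mathcal H=L^2(dt/t)\oplus L^2(dt/t)$.

*Step 1: a deterministic bound.* Put $\kappa(v,v')=\lfloor\tilde\sigma((v,v'])^2/4\rfloor$. Every integer $i$ satisfies $i^2\le1+4\lfloor i^2/4\rfloor$, so Jensen's inequality gives
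$$\xi_1(t)^2\le1+\frac4{t^2}\int_{-t}^0\int_0^t\kappa(v,v')\,dv'\,dv,\qquad \xi_2(t)^2\le1+\frac4t\int_0^t\kappa(v,t)\,dv.$$
We use these bounds for $L^{-1}\le t\le L^2$. For $t<L^{-1}$ both functions vanish. For $t>L^2$ both are at most $L^2/t$ in absolute value, by Lemma 3(i) and neutrality. Hence
$$\|\Xi\|^2\le6\log L+1+\iint_{v<0<v'}\frac{2\kappa(v,v')}{\max(|v|,v')^2}\,dv\,dv'+\iint_{0<v<v'}\frac{4\kappa(v,v')}{(v')^2}\,dv\,dv'.$$
The two regions are disjoint, and both integrands are at most $8\kappa(v,v')/(v'-v)^2$. By Lemma 4,
$$\|\Xi\|^2\le8\big(c(X,Y)+\log L\big).\tag{6.2}$$

*Step 2: linear functionals.* Write $\sigma=(X-k\delta_\infty)-(\overline Y-k\delta_\infty)$. Both terms are neutral, so $\Xi$ is the difference of an $\mathcal H$-valued function of $X$ and one of $Y$. For $h\in\mathcal H$, (6.2) implies
$$\langle h,\Xi\rangle-\beta c(X,Y)\le\|h\|\,\|\Xi\|-\frac\beta8\|\Xi\|^2+\beta\log L\le\frac{2\|h\|^2}\beta+\beta\log L.$$
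Lemma 2 now yields
$$\mathbb E\,e^{\langle h,\Xi\rangle}\le L^\beta e^{2\|h\|^2/\beta}.\tag{6.3}$$

*Step 3: the quadratic functional.* Direct integration shows that
$$\varphi_\sigma(\tau)=\int_0^\infty(\tau t)^2e^{-\tau t}\xi_1(t)\frac{dt}t,\qquad \psi_\sigma(\tau)=\int_0^\infty(\tau t)^2e^{-\tau t}\xi_2(t)\frac{dt}t.$$
Let $\mathcal T$ apply this integral transform to both components of a vector of $\mathcal H$ and restrict the result to $\tau\in[L^{-2},L^2]$. By Lemma 3(iii),
$$\|\varphi_\sigma\|^2+\|\psi_\sigma\|^2\le2+\|\mathcal T\Xi\|^2.$$
Since $\int_0^\infty y^2e^{-y}\,dy/y=1$, Young's inequality shows that the singular values $\gamma_i$ of $\mathcal T$ are at most $1$. Since $\int_0^\infty y^4e^{-2y}\,dy/y=3/8$, they satisfy
$$\sum_i\gamma_i^2=2\cdot\frac38\cdot4\log L=3\log L.$$

We use Gaussian linearization, as in [9]. Let $h_i$ be the right singular vectors of $\mathcal T$, and let $g_i$ be independent standard normal variables. Insert $h=\sqrt{\beta/8}\sum_{i\le N}\gamma_ig_ih_i$ in (6.3), average over the $g_i$, and let $N\to\infty$. This gives
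$$\mathbb E\exp\Big\{\frac\beta{16}\|\mathcal T\Xi\|^2\Big\}\le L^\beta\prod_i\Big(1-\frac{\gamma_i^2}2\Big)^{-1/2}\le L^\beta\exp\Big\{\frac12\sum_i\gamma_i^2\Big\}=L^{\beta+3/2}.$$
Therefore, outside an event of probability at most $e^{-\Lambda}=\delta^2/L$,
$$\|\varphi_\sigma\|^2+\|\psi_\sigma\|^2\le2+\frac{16}\beta\Big(\big(\beta+\tfrac32\big)\log L+\Lambda\Big)\le\Big(18+\frac{40}\beta\Big)\Lambda\le\rho^2.$$
A union bound over the $m-1$ clusters finishes the proof. ∎

**Proof of Lemma 6.** For $\alpha$ supported in $U$ we have
$$\frac d{dv}\varphi_\alpha(e^v)=-\psi_\alpha(e^v).\tag{6.4}$$

(i) We count by increments, as in the classical entropy estimates of [15]. The pair $(j,|A|)$ takes at most $L^2$ values. Since $|\varphi_{A-(Y\cap U)}|\le m$ and $\theta\ge1$, the first rounded value in (3.3) takes at most $L$ values.

By (6.4), regularity and the Cauchy–Schwarz inequality, the $2\ell$ increments of the rounded values have absolute sum at most
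$$2\ell+\sqrt{2\ell}\,\rho/\theta\le(6+\sqrt{240})\Lambda\le22\Lambda.$$
The number of integer vectors with this property is at most
$$2^{22\Lambda}\Big(\sum_{i\in\mathbb Z}2^{-|i|}\Big)^{2\ell}\le2^{22\Lambda}3^{6\Lambda}\le e^{22\Lambda}.$$
So there are at most $L^3e^{22\Lambda}\le e^{25\Lambda}$ types.

(ii) Put $\sigma=X-\overline Y$. Then $\psi_{A-Y}=\psi_\sigma$, so $P$ is regular by (4.1). Replacing $A$ by $A'$ does not change the ranks of the points of $D=X\setminus U$. As $(j,A')$ is a piece, it follows that $X'\in\mathcal X_k$.

The measure $\alpha=A-A'$ is neutral and has total variation at most $L$. Since the two pieces are regular and have the same type,
$$\|\psi_\alpha\|\le2\rho,\qquad |\varphi_\alpha(e^i)|\le\theta\quad\text{for }|i|\le\ell.$$
For $-\ell\le i<\ell$ and $v\in[i,i+1]$, (6.4) gives
$$\varphi_\alpha(e^v)^2\le2\theta^2+2\int_i^{i+1}\psi_\alpha(e^y)^2\,dy.$$
Integrating, summing over $i$, and using Lemma 3(iii) for the remaining range, we get
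$$\|\varphi_\alpha\|^2\le4\ell\theta^2+8\rho^2+1\le9\rho^2.$$

For $x\in U$ and $y\in S\setminus U$, the numbers $\zeta(x)$ and $\zeta(y)$ have opposite signs. Thus (6.1) becomes
$$|x-y|=\big(s(x)+s(y)\big)\,\frac{(e_+-x)\,|e_+-y|}{e_+-e_-}.$$
Comparing with (3.2) and using $|D|=k-|A|$, we find
$$\frac{W(A\cup D)}{\widetilde W(P)}=W(D)\prod_{y\in D}\Big(\frac{|e_+-y|}{e_+-e_-}\Big)^{\beta|A|}\exp\Big\{\beta[A,D-\overline Y]+\frac\beta2[A,A]\Big\}.$$
The factor in front of the exponential is the same for $A$ and $A'$. By bilinearity and Lemma 3(ii),
$$\log\frac{W(X)/\widetilde W(P)}{W(X')/\widetilde W(P')}=\beta[\alpha,\sigma]-\frac\beta2[\alpha,\alpha]\le\beta\|\varphi_\alpha\|\,\|\varphi_\sigma\|+\frac\beta2\|\varphi_\alpha\|^2\le\frac{15}2\beta\rho^2\le\log H.$$
This proves (ii). ∎

**Proof of Lemma 7.** Write $\|R\|_J=\sup_J|R|$. Markov's inequality for polynomials ([3, Chapter 5]) gives $\|R'\|_J\le2n^2\|R\|_J/|J|$ for any bounded interval $J$. Hence
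$$|R|\ge\tfrac12\|R\|_J\quad\text{on a subinterval of }J\text{ of length }\frac{|J|}{4n^2}.\tag{6.5}$$

Basic intervals on which $V=+\infty$ need no cells. Let $J=(a,b)$ be any other basic interval. By symmetry we may assume $b\le1/2$. The function $(r_2-1)\log(1-x)-V(x)$ is $3K$-Lipschitz on $J$, and $|J|\le1/(2K)$. So $u(x)/x^{r_1-1}$ varies on $J$ by a factor of at most $e^{3/2}<5$.

We first discard a negligible part near the origin. Put
$$\gamma=\Big(\frac{\eta}{10K\,2^\beta(16n^2)^{K+1}}\Big)^K,\qquad J_0=J\cap(0,\gamma b).$$
If $J_0$ is nonempty, then $|J|\ge b/2$. The right half of the subinterval in (6.5) then has length at least $b/(16n^2)$, and on it $x\ge b/(16n^2)$. Since $x^{r_1-1}\ge x^{r_1}/b$ on $J$,
$$\int_Jx^{r_1-1}|R|^\beta dx\ge2^{-\beta}\|R\|_J^\beta\,b^{r_1}(16n^2)^{-r_1-1},\qquad \int_{J_0}x^{r_1-1}|R|^\beta dx\le\|R\|_J^\beta\,\frac{(\gamma b)^{r_1}}{r_1}.$$
As $1/K\le r_1\le K$, the choice of $\gamma$ gives
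$$\int_{J_0}u|R|^\beta\,dx\le\frac\eta2\int_Ju|R|^\beta\,dx.$$
We place no cell in $J_0$.

Cut $J\setminus J_0$ at the points $be^{-i/K}$, $i\ge1$. This produces at most $K\log(1/\gamma)+1$ intervals $J'$. On each of them $\log u$ has Lipschitz constant at most $4/|J'|$, because $3/2+K(e^{1/K}-1)\le4$. Divide each $J'$ into
$$N=\lceil48e^42^\beta n^3/\eta\rceil$$
equal cells.

The function $|R|^\beta$ has at most $2n$ intervals of monotonicity. So the total variation of $u|R|^\beta$ on $J'$ is at most $(2n+4)\|u\|_{J'}\|R\|_{J'}^\beta$. The contribution of $J'$ to the left side of (4.2) is at most $|J'|/N$ times this quantity. On the other hand, (6.5) gives
$$\int_{J'}u|R|^\beta\,dx\ge e^{-4}2^{-\beta}\,\|u\|_{J'}\|R\|_{J'}^\beta\,\frac{|J'|}{4n^2}.$$
The contribution of $J'$ is therefore at most $\frac\eta2\int_{J'}u|R|^\beta\,dx$. Summing over $J'$ and adding the part from $J_0$ proves (4.2).

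There are at most $3K+2n$ basic intervals. The number of cells is thus at most
$$(3K+2n)\big(K\log(1/\gamma)+1\big)N\le C_\beta(nK/\eta)^C,$$
and their endpoints are explicit once the breakpoints have been sorted. ∎
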